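\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\den}{den}

\title{Socially Fair Clustering:\\ The Optimal Trade-off Between Time and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the approximability of Socially Fair Clustering with $\ell$ groups depends on the running time. For the $k$-medians objective, the best polynomial-time factor is $\Theta(\log\ell/\log\log\ell)$, and \citet{AMS} recently obtained a constant factor in time $2^{O(\ell^2\log\ell)}\,\mathrm{poly}(n)$. We prove the following.
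\begin{enumerate}
\item For every large $c$, from a constant up to $\ell$, there is a randomized $(1+o(1))\frac{\ln c}{\ln\ln c}$-approximation that runs in time $2^{\ell/c}$ times a fixed polynomial. For the $\ell_p$ objective with fixed $p$, the factor is the $p$-th root of this quantity.
\item Under the randomized Exponential Time Hypothesis, this factor is optimal in the whole range, including its leading constant. The same sharp threshold holds for Socially Fair Facility Location with heterogeneous opening costs and for Min-Max Selection.
\item For the $(p,q)$ versions of clustering and facility location, we determine the trade-off up to an absolute constant. In particular, the known polynomial-time factors are optimal up to a constant for all $p\le q$.
\end{enumerate}
Our main tool is a dynamic program that reads its input in random order and keeps one partial solution for each of a small family of barrier potentials.
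\end{abstract}

\section{Introduction}
\subsection{Overview}
A clustering with small total cost may serve some part of the population badly. Socially Fair Clustering \citep{ABV,GSV21}, studied earlier as a robust location problem by \citet{AGGN}, judges a solution by the group that pays the most. We are given a metric space $(X,d)$ on $n$ points, candidate centers $F\subseteq X$, an integer $k$, and weight functions $w_1,\dots,w_\ell:X\to\R_{\ge0}$, one per group. Let $\cost(w_i,C)=\sum_{u}w_i(u)d(u,C)^p$. In \emph{$(p,q)$-Clustering}, where $1\le p\le q\le\infty$ and $p<\infty$, we choose at most $k$ centers $C\subseteq F$ to minimize
\[
\Bigl\|\bigl(\cost(w_i,C)^{1/p}\bigr)_{i\in[\ell]}\Bigr\|_q .
\]
The case $q=\infty$ is called \emph{$\ell_p$-Clustering}.

The number of groups is what makes this problem harder than ordinary clustering. In polynomial time, the approximation factor must grow with $\ell$. With enough time as a function of $\ell$, it becomes a constant. This leaves a quantitative question: \emph{how much time does a given approximation factor require?}

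We answer this question. For $\ell_1$-Clustering, the time needed for an $\alpha$-approximation is, up to a fixed polynomial factor,
\[
\exp\bigl(\ell/\alpha^{(1\pm o(1))\alpha}\bigr)\qquad(\alpha\to\infty).
\]

Our results also cover two related problems. In \emph{$(p,q)$-Facility Location} with heterogeneous costs, introduced by \citet{AMS}, the number of centers is unrestricted. Each $f\in F$ has a vector of opening costs $o(f)\in\R_{\ge0}^\ell$, and we minimize
\[
\Bigl\|\Bigl(\cost(w_i,C)^{1/p}+\sum_{f\in C}o_i(f)\Bigr)_{i\in[\ell]}\Bigr\|_q .
\]
In \emph{Min-Max Selection}, also known as robust representatives selection, we are given lists of vectors in $\R_{\ge0}^\ell$. We pick one vector from each list to minimize the largest coordinate of their sum.

\subsection{Known results}
\citet{MV} gave a polynomial-time $O((\log\ell/\log\log\ell)^{1/p})$-approximation for $\ell_p$-Clustering. It matches the hardness result of \citet{BCMN} up to a constant factor. For finite $q$, \citet{CMV} obtained the factor $O((q/\ln(1+q/p))^{1/p})$.

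With more time, constant factors are possible. \citet{GJ} achieved $3+\eps$ with $k$ as the parameter. \citet{GSV22} achieved a constant in time $k^\ell\,\mathrm{poly}(n)$, and also in polynomial time with $k+\ell$ centers. The work closest to ours is that of \citet{AMS}. They showed how to close the extra centers by color coding, and obtained a $(17+6\sqrt6+\eps)$-approximation in time $2^{O_{p,\eps}(\ell^2\log\ell)}\,\mathrm{poly}(n)$. For $p=1$, one can speed up such an algorithm by adding up the groups in bundles of $\alpha$. This loses a factor of $\alpha$ and only replaces $\ell$ by $\ell/\alpha$.

For heterogeneous facility location, \citet{AMS} gave a polynomial-time $O(q/\log q)$-approximation, and proved hardness $\log^{1-\eps}\ell$ for $p=1$, $q=\infty$. Their reduction starts from Min-Max Selection, for which \citet{KKZ} proved this hardness and gave an $O(\log\ell/\log\log\ell)$-approximation.

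\subsection{Other related work}
For a single group, \citet{LS} showed how to remove a constant number of extra centers, and a recent preprint gives the optimal factor $1+2/e+\eps$ for $k$-medians \citep{OAI}. \citet{CKPW} studied trade-offs between exponential time and approximation for Set Cover, Bandwidth and other problems. \citet{BCCJZ} gave approximation schemes for integer programs with few constraints, which may be slightly violated.

\subsection{Our results}
Let $|I|$ denote the input size, and let
\[
\Lambda(c)=\frac{\ln c}{\ln\ln c}.
\]
All $o(1)$ terms tend to zero as $c\to\infty$. All constants in $O(\cdot)$, including the degrees of polynomials, are absolute. Our algorithms are randomized and succeed with high probability.

\subsubsection{Algorithms}
\begin{theorem}\label{thm:main}
For every sufficiently large $c$, which may depend on the instance, $\ell_p$-Clustering can be approximated within
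\[
(1+o(1))\,\Lambda(c)^{1/p}+O\bigl(\Lambda(c)^{1/(2p)}\bigr)
\]
in time $2^{\ell/c}|I|^{O(1)}$. The same factor is achievable in time $|I|^{O(1)}$ if $k+\ell/c$ centers may be opened.
\end{theorem}

Thus, for every fixed $\delta>0$, a constant factor is achievable in time $(1+\delta)^\ell|I|^{O(1)}$. In polynomial time we get a constant factor for $\ell=O(\log n)$, and for larger $\ell$ the factor depends only on $\ell/\log n$. The constants in our proof are large, so we do not improve the numerical value $17+6\sqrt6$.

\begin{theorem}\label{thm:fl}
For every sufficiently large $c$, Min-Max Selection and $(p,\infty)$-Facility Location can be approximated within $(1+o(1))\Lambda(c)$ in time $2^{\ell/c}|I|^{O(1)}$.
\end{theorem}

To our knowledge, no constant-factor approximation parameterized by $\ell$ was known for heterogeneous facility location.

\subsubsection{Matching lower bounds}
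We assume the randomized Exponential Time Hypothesis (ETH). By \citet{IPZ}, it says that for some $\delta_0>0$, no bounded-error algorithm decides 3SAT on $N$ clauses in time $O(2^{\delta_0N})$. Call a function $c=c(\ell)$ \emph{$c_0$-admissible} if it is nondecreasing, is computable in time $\mathrm{poly}(\ell)$, and satisfies $c_0\le c(\ell)\le\ell$ for all large $\ell$. Constant functions are allowed.

\begin{theorem}\label{thm:hard}
Assume randomized ETH. For all $\eps\in(0,1)$ and $D\ge1$ there is $c_0$ such that, for every $c_0$-admissible $c$ and every $p$, no algorithm with running time $2^{\ell/c}|I|^D$ approximates
\begin{itemize}
\item $\ell_p$-Clustering within $((1-\eps)\Lambda(c))^{1/p}$, even on uniform metrics, or
\item Min-Max Selection or $(p,\infty)$-Facility Location within $(1-\eps)\Lambda(c)$.
\end{itemize}
\end{theorem}

For fixed $p$, the upper and lower bounds agree up to a factor $1+o(1)$. Taking $c=\ell$ closes the gap left by \citet{AMS} for facility location.

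\subsubsection{The \texorpdfstring{$(p,q)$}{(p,q)} objectives}
\begin{theorem}\label{thm:pq}
Let $\Gamma(r,c)=\mu/\ln(1+\mu)$, where $\mu=\min\{r,\ln c\}$. For every sufficiently large $c$, in time $2^{\ell/c}|I|^{O(1)}$ one can approximate $(p,q)$-Clustering within $O(\Gamma(q/p,c)^{1/p})$ and $(p,q)$-Facility Location within $O(\Gamma(q,c))$.

Conversely, assume randomized ETH. For every $D$ there is $c_0$ such that, for all $c_0$-admissible $c$ and all $p\le q$, algorithms with running time $2^{\ell/c}|I|^D$ have factors $\Omega(\Gamma(q/p,c)^{1/p})$ and $\Omega(\Gamma(q,c))$, respectively.
\end{theorem}

For fixed $p$ and $q$, the factors of \citet{CMV} and \citet{AMS} are therefore optimal up to an absolute constant, even among algorithms with running time $2^{o(\ell)}\mathrm{poly}(|I|)$.

\section*{Organization}
Section~\ref{sec:prelim} fixes the parameters, and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:selection} develops the selection algorithm. We apply it to clustering in Section~\ref{sec:clustering} and to facility location in Section~\ref{sec:fl}. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:pq} treats finite $q$.

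\section{Preliminaries}\label{sec:prelim}
Inequalities between vectors are coordinatewise. A scalar used as a vector stands for the constant vector, and $z_+=\max\{z,0\}$. We count the numbers $d(u,v)^p$ toward $|I|$ and, as usual, ignore the rounding of irrational numbers to polynomially many bits.

In the algorithms we may assume $c\le\max\{\ell,O(1)\}$, since the running time is already polynomial at $c=\ell$. Sections~\ref{sec:selection}--\ref{sec:fl} use the parameters
\begin{equation}\label{eq:params}
B=\frac{\lambda}{\ln^4\lambda},\qquad h=\ell B^{-\lambda},\qquad \Delta=\frac{2\lambda}{\ln\lambda},
\end{equation}
where $\lambda\ge3$ is the smallest integer with $B^\lambda\ge c\lambda^5$. Then $\lambda=(1+o(1))\Lambda(c)$, and $\lambda$ exceeds any absolute constant that we need. Since $\lambda^4h\le\ell/(c\lambda)$, it suffices to achieve running time
\begin{equation}\label{eq:time}
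e^{O(\lambda^4h)}\,|I|^{O(1)}.
\end{equation}

By trying polynomially many scalings and returning the best solution, we may assume $1-2/\lambda\le\OPT\le1-1/\lambda$. Runs with a wrong scaling are cut off at the time limit. Our bounds on the value of the output use only $\OPT\le1-1/\lambda$, so when $\OPT=0$ a sufficiently large scaling gives an optimal solution.

\section{Proof Overview}\label{sec:overview}
\subsection{Selection (Section~\ref{sec:selection})}
Randomized rounding overloads only about $\ell/\lambda!$ coordinates by a factor of $\lambda$. We would like to spend exponential time on these coordinates alone. However, they are not known in advance, and repairing them overloads others. The integrality gap of the LP also grows with $\ell$, so we must use the integral optimum.

We read the lists in random order and measure a partial solution by a potential that is infinite at a slowly rising barrier. Consider \emph{any} partial solution, and append the next vector of the optimum. In expectation, the potential does not increase, provided that we ignore entries exceeding half the remaining distance to the barrier. For those entries we raise the barrier and call the increase an \emph{exemption}. Exemptions come from the optimum, so they total $O(1)$ in each coordinate. They are also rare, because the potential bounds the number of coordinates near the barrier.

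The algorithm does not know the exemptions. It keeps, for each sparse vector of total exemptions, the partial solution of least potential. It never records which list caused an exemption, so the number of lists does not enter the exponent. The last few lists are too predictable for this argument, and we handle them in a second pass.

Exponential potentials for greedy load balancing go back to \citet{AAFPW}. Greedy load balancing in random order, with a restart, was analyzed by \citet{Mol}, and moving barriers appear in \citet{BSS}. The new ingredient is the dynamic program over exemptions.

\subsection{Clustering and facility location (Sections~\ref{sec:clustering} and~\ref{sec:fl})}
Like \citet{AMS}, we start from $k+t$ centers and remove $t$ of them. Redirecting a center to its nearest neighbor would lose a constant factor. Instead, we \emph{merge} sets of centers into single facilities, as the optimum does. When $t>h$, we round an LP over merges of pairs inside a round-or-cut loop, a framework used for this problem by \citet{CMV}.

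When $t\le h$, we combine color coding with the selection algorithm. The obstacle is that the optimum may merge large sets, which we cannot enumerate. We show that either there are enough pairs to compensate for splitting these sets, or the pairs we find reveal many centers that the optimum merges. This confines the enumeration to a pool of $O(t)$ centers.

For facility location, randomized rounding serves all but $h$ clusters, and the selection algorithm serves the rest.

\subsection{Lower bounds (Section~\ref{sec:hard})}
A lower bound of $2^{\Omega(\ell)}$ might seem to require a PCP of linear size. But only the number of \emph{groups} has to be linear in the size $N$ of the formula. The number of points may be $2^{\delta N}$ for a small $\delta$. We can therefore use the large-alphabet PCP of \citet{GLRSW}. We compose it with a randomly sampled version of the partition systems of \citet{BCMN}, and show that about $(O(\lambda))^\lambda N$ groups suffice for a gap of $\lambda$.

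\section{The selection algorithm}\label{sec:selection}
We need a slightly more general problem than Min-Max Selection. There are $m$ lists of \emph{items}. Each item has a \emph{load} in $[0,1]^\ell$ and a \emph{tag}, which is a subset of a set $U$. A \emph{selection} picks one item from each list so that the tags are pairwise disjoint. Its load is the sum of their loads, and its tag is the union of their tags. A selection is \emph{light} if its load is at most $1$.

For $\beta\ge8$, let $\varphi_\beta(s)=\beta^{-s}s^{-2}$ for $s>0$, and $\varphi_\beta(s)=\infty$ otherwise. This function is decreasing and convex on $(0,\infty)$. For a vector $s$, let $\Phi_\beta(s)=\sum_i\varphi_\beta(s_i)$.

\begin{definition}
A vector $x\in\R^\ell_{\ge0}$ is \emph{$\tau$-safe} if $\Phi_B(\tau-x)\le h$.
\end{definition}

A $\tau$-safe vector satisfies $x<\tau$ and is $\tau'$-safe for all $\tau'\ge\tau$. The zero vector is $\lambda$-safe.

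\begin{theorem}\label{thm:select}
Suppose we are given the lists, a $\tau$-safe vector $x^0$, and a set $T\subseteq U$ that is the tag of some light selection. With probability at least $1/2$, we can find a selection with tag $T$ and load $x$ such that $x^0+x$ is $(\tau+\Delta)$-safe. The running time is $e^{O(|U|+\lambda^4h)}$ times a polynomial in the size of the input.
\end{theorem}

The conclusion can be checked, so the success probability can be amplified by repetition.

\subsection{One pass}
For a positive dyadic rational $z$, let $\den(z)\in\{1,2,4,\dots\}$ be its denominator in lowest terms, and let $\den(0)=0$. Note that $\den(z+z')\le\den(z)+\den(z')$. For a vector $g$, let $\den(g)=\sum_i\den(g_i)$. The set of \emph{exemption vectors} is
\[
\mathcal G_H=\{g\in[0,2]^\ell:\ g\text{ is dyadic and }\den(g)\le H\}.
\]
There are at most $\binom{\ell+H}{H}$ ways to choose the denominators, and a denominator $y\ge1$ allows at most $2y\le2^y$ values. Hence
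\begin{equation}\label{eq:count}
|\mathcal G_H|\le2^H\binom{\ell+H}{H}.
\end{equation}

A \emph{pass} takes an order of the lists, a length $m'\le m$, a base $\beta\ge8$, a bound $h'$, and a vector $s^0$ with $\Phi_\beta(s^0)\le h'$. Put
\[
\eta_j=\frac1m+\frac1{m-1}+\dots+\frac1{m-j+1},\qquad \eta=\eta_{m'},\qquad H=\lfloor32\beta^2\eta h'\rfloor,
\]
with $\eta_0=0$. The pass maintains a set of partial selections, called \emph{survivors}. Initially the only survivor is empty. Step $j=1,\dots,m'$ is as follows.
\begin{enumerate}
\item Extend every survivor by every item of the $j$-th list whose tag is disjoint from the survivor's tag.
\item For each $T'\subseteq U$ and $g\in\mathcal G_H$, keep one extension with tag $T'$, if there is any, whose load $x$ minimizes $\Phi_\beta(s^0+4\beta\eta_j+g-x)$. This is the new survivor \emph{for $(T',g)$}.
\end{enumerate}

\begin{lemma}\label{lem:pass}
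Fix a light selection, and order the lists uniformly at random. With probability at least $3/4$, some final survivor has the same tag as the first $m'$ items of the light selection, and has a load $x$ with $\Phi_\beta(s^0+4\beta\eta+3-x)\le h'$.
\end{lemma}

\begin{proof}
Drop the subscript $\beta$. Let $T^j$ be the tag of the first $j$ items of the light selection. We define exemption vectors $g^0=0,g^1,\dots$ for the analysis. Given $g^j\in\mathcal G_H$, let $x^j$ be the load of the survivor for $(T^j,g^j)$ after step $j$, with load zero for $j=0$. Let
\[
s^j=s^0+4\beta\eta_j+g^j-x^j .
\]
We will see inductively that this survivor exists and that $s^j>0$.

Let $v$ be the load of the light selection's item in list $j+1$. Call coordinate $i$ \emph{exempt} if $v_i>s^j_i/2$. To obtain $g^{j+1}$, increase each exempt coordinate of $g^j$ by the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $v_i$. This number is at most $2v_i$, so $g^{j+1}\le2$ by lightness. If $\den(g^{j+1})>H$, we declare \emph{failure} and stop. Otherwise, step $j+1$ considers the extension of our survivor by this item for the pair $(T^{j+1},g^{j+1})$. Therefore
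\begin{equation}\label{eq:step}
\Phi(s^{j+1})\le\Phi(s^j+\delta-\hat v),\qquad\text{where }\delta=\frac{4\beta}{m-j}
\end{equation}
and $\hat v$ is $v$ with its exempt coordinates set to zero. The right side is finite, so $s^{j+1}>0$.

Condition on the first $j$ lists in the order. They determine $s^j$. The next list is uniform among the remaining $m-j$, so $\E v_i\le1/(m-j)$ for each $i$. Fix $i$, and write $s=s_i^j$ and $\theta=\min\{1,s/2\}$.

\emph{The potential does not increase in expectation.} We have $\hat v_i\in[0,\theta]$ and $\varphi(s+\delta-\theta)\le4\beta\,\varphi(s+\delta)$. By convexity,
\[
\E\,\varphi(s+\delta-\hat v_i)\le\varphi(s+\delta)\Bigl(1+\frac{4\beta\,\E\hat v_i}{\theta}\Bigr)\le\varphi(s+\delta)\Bigl(1+\frac\delta\theta\Bigr)\le\varphi(s).
\]
The last inequality holds because
\[
\frac{\varphi(s)}{\varphi(s+\delta)}=\beta^\delta\Bigl(1+\frac\delta s\Bigr)^2\ge(1+\delta)\Bigl(1+\frac{2\delta}s\Bigr)\ge1+\frac\delta\theta .
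\]
Let $\Psi_j=\Phi(s^j)$ if there is no failure in the first $j$ steps, and $\Psi_j=0$ otherwise. By \eqref{eq:step}, $\E\Psi_j\le h'$ for all $j$.

\emph{Exemptions are rare.} If $i$ is exempt, then $s<2$, and $\den(g_i)$ grows by at most $1/v_i\le4v_i/s^2\le4\beta^2v_i\varphi(s)$. So the conditional expected growth of $\den(g)$ in step $j+1$ is at most $4\beta^2\Psi_j/(m-j)$. Summing over the steps, including a failing step, the expected final value of $\den(g)$ is at most $4\beta^2\eta h'$.

By Markov's inequality, failure has probability at most $1/8$, and so does the event $\Psi_{m'}>8h'$. Suppose neither occurs. Since $g^{m'}\le2$ and $\varphi(s+1)\le\varphi(s)/\beta$,
\[
\Phi(s^0+4\beta\eta+3-x^{m'})\le\Phi(s^{m'}+1)\le8h'/\beta\le h'.\qedhere
\]
\end{proof}

\subsection{Two passes}
\begin{proof}[Proof of Theorem~\ref{thm:select}]
Fix a light selection with tag $T$. Let $\gamma=e^{-\ln^2\lambda}$ and $m_2=\lfloor\gamma m\rfloor$. Choose a uniformly random order and run two passes.

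The first pass reads the first $m-m_2$ lists, with $\beta=B$, $h'=h$ and $s^0=\tau-x^0$. Here
\[
\eta\le1+\ln\frac{m}{m_2+1}\le1+\ln^2\lambda,
\]
so $H\le\lambda^2h$. If the conclusion of Lemma~\ref{lem:pass} holds, we get a load $x'$ such that $x^0+x'$ is $(\tau+O(\lambda/\ln^2\lambda))$-safe.

The second pass uses the reverse order and reads the other $m_2$ lists. It has $\beta=1/\gamma$, $h'=\ell\lambda^{-\lambda}$ and $s^0=\lambda/\ln\lambda$, which satisfy $\Phi_\beta(s^0)\le h'$. Here $\eta\le2\gamma$, so $H\le64\gamma^{-1}\ell\lambda^{-\lambda}\le h$. If the conclusion of Lemma~\ref{lem:pass} holds, we get a load $x''<\lambda/\ln\lambda+11$.

With probability at least $1/2$, both conclusions hold. The two survivors then form a selection with tag $T$, and $x^0+x'+x''$ is $(\tau+\Delta)$-safe. We find such a pair by trying all pairs of final survivors.

By \eqref{eq:count} and $H\le\lambda^2h$, in both passes
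\[
|\mathcal G_H|\le\bigl(2e(1+B^\lambda/\lambda^2)\bigr)^{\lambda^2h}\le e^{\lambda^4h}.
\]
There are at most $2^{|U|}|\mathcal G_H|$ survivors at any time, which gives the running time.
\end{proof}

For Min-Max Selection, delete the vectors with an entry above $1$, and apply Theorem~\ref{thm:select} with $U=\emptyset$, $x^0=0$ and $\tau=\lambda$. The resulting load is below $\lambda+\Delta$. This proves the first part of Theorem~\ref{thm:fl}.

\subsection{Rounding with few discards}
We also need a form of randomized rounding with alteration, in the spirit of \citet{Sri}.

\begin{lemma}\label{lem:discard}
Let $Y_1,\dots,Y_m\in[0,1]^\ell$ be independent random vectors with $\sum_j\E Y_j\le12$. Given their values, we can compute in polynomial time a set $J\subseteq[m]$ of \emph{discarded} indices with $\E|J|\le h/4$. The vector $x=\sum_{j\notin J}Y_j$ always satisfies $x\le\lambda+\Delta$, and it is $(\lambda+\Delta)$-safe with probability at least $3/4$.
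\end{lemma}

\begin{proof}
Let $\tau=\lambda+\Delta-1$ and $\rho=e^{12B}B^{-\tau}$. By \eqref{eq:params}, $(\Delta-1)\ln B-12B\ge\lambda$, so $\rho\ell\le e^{-\lambda}h$.

Fix a coordinate $i$. For $r=0,1,\dots$, let $Z_r$ be the sum of those entries $Y_{ji}$ that are at most $2^{-r}$. Since $B^y\le1+By$ on $[0,1]$, independence gives $\E B^{2^rZ_r}\le e^{12B\cdot2^r}$. Thus $\Pr[Z_r>\tau]\le\rho^{2^r}$.

If $Z_0>\tau$, take the largest $r$ with $Z_r>\tau$, and discard all $j$ with $Y_{ji}>2^{-r-1}$. There are at most $2^{r+1}Z_0$ such indices, and afterwards $x_i\le Z_{r+1}\le\tau$. The expected number of indices discarded for coordinate $i$ is at most
\[
\sum_{r\ge0}2^{r+1}\E\bigl[Z_0\mathbf 1_{Z_r>\tau}\bigr]\le2\tau\rho+\sum_{r\ge1}2^{r+1}\cdot13\rho^{2^{r-1}}=O(\lambda\rho).
\]
For $r=0$ we used $z\le\tau B^{z-\tau}$ for $z\ge\tau$. For $r\ge1$ we used the Cauchy--Schwarz inequality and $\E Z_0^2\le12^2+12$. Summing over $i$ gives $\E|J|\le O(\lambda\rho\ell)\le h/4$.

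Finally, $\tau+1-x_i\ge1$, so $\E\,\varphi_B(\tau+1-x_i)\le\E B^{Z_0-\tau}\le\rho$. Hence $\E\,\Phi_B(\lambda+\Delta-x)\le h/4$, and Markov's inequality finishes the proof.
\end{proof}

\section{Algorithm for \texorpdfstring{$\ell_p$}{lp}-socially fair clustering}\label{sec:clustering}
Fix an optimal solution $C^*$. In this section, $\eps=\lambda^{-1/(2p)}$ and $L=96/\eps$.

\subsection{Representatives and merges}\label{sec:reps}
Suppose we have a vector $A\in\R^X$ with
\begin{equation}\label{eq:budget}
A\ge0\qquad\text{and}\qquad\sum_uw_i(u)A_u\le1\quad\text{for all }i.
\end{equation}
We think of $A_u$ as an estimate of $d(u,C^*)^p$, and apply the filtering step of \citet{CGTS}. Start with $R=\emptyset$ and scan the points in nondecreasing order of $A_u$. If some $a\in R$ has $d(u,a)\le LA_u^{1/p}$, set $\pi(u)=a$. Otherwise add $u$ to $R$ and set $\pi(u)=u$. The points of $R$ are called \emph{representatives}. For all $u\in X$ and all distinct $a,b\in R$,
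\begin{equation}\label{eq:filter}
d(u,\pi(u))\le LA_u^{1/p},\qquad A_{\pi(u)}\le A_u,\qquad d(a,b)>L\max\{A_a,A_b\}^{1/p}.
\end{equation}

\begin{definition}
A \emph{merge} is a pair $(S,f)$ with $\emptyset\ne S\subseteq R$ and $f\in F$. Its \emph{gain} is $|S|-1$, and its \emph{load} is the vector $v(S,f)$ given by
\[
v_i(S,f)=\sum_{u:\,\pi(u)\in S}w_i(u)\bigl(d(\pi(u),f)-d(u,\pi(u))\bigr)_+^p .
\]
It is a \emph{pair merge} if $|S|=2$. A \emph{packing} is a family of merges with disjoint sets. The gain and load of a family are the sums over its members.
\end{definition}

For $f\in C^*$, let $S_f$ be the set of representatives whose nearest center in $C^*$ is $f$, with ties broken arbitrarily. Since $d(u,C^*)\ge d(\pi(u),C^*)-d(u,\pi(u))$,
\begin{equation}\label{eq:optload}
\sum_{f\in C^*:\,S_f\ne\emptyset}v_i(S_f,f)\le\cost(w_i,C^*).
\end{equation}
Let $t=|R|-k$. The merges $(S_f,f)$ have total gain at least $t$. If $t>0$, we delete representatives from them until the gain is exactly $t$, and then drop the singletons. This gives a packing $\mathcal M^*$ of gain $t$ and load at most $1$. It covers a set $W$ of at most $2t$ representatives.

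\begin{lemma}\label{lem:cost}
Let $C\subseteq F$, and let $\mathcal M$ be a family of merges with load at most $\tau$. Suppose every $a\in R$ either has $d(a,C)=d(a,F)$, or lies in the set of a merge $(S,f)\in\mathcal M$ with $d(a,C)\le(1+2\eps)d(a,f)$. Then the value of $C$ is at most $(1+2\eps)\tau^{1/p}+4L+1$.
\end{lemma}

\begin{proof}
Let $a=\pi(u)$. In the first case, $d(u,C)\le d(u,a)+d(a,F)\le2d(u,a)+d(u,C^*)$. In the second case,
\[
d(u,C)\le d(u,a)+(1+2\eps)d(a,f)\le4d(u,a)+(1+2\eps)\bigl(d(a,f)-d(u,a)\bigr)_+ .
\]
Now apply Minkowski's inequality to each group, using \eqref{eq:budget}, \eqref{eq:filter} and $\OPT\le1$.
\end{proof}

In particular, a packing of gain at least $t$ and load at most $\tau$ gives a feasible solution with this bound. We open the facility of each merge, and the nearest facility of each uncovered representative.

\subsection{Few extra centers}
\begin{lemma}\label{lem:few}
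If $0<t\le h$, then within time \eqref{eq:time} we can find, with high probability, a packing of gain at least $t$ and load at most $\lambda+3\Delta$.
\end{lemma}

\begin{proof}
We first describe a subroutine. It takes an explicit family $\mathcal V$ of merges and a $\tau$-safe vector $x^0$. It returns a packing from $\mathcal V$ whose load, added to $x^0$, is $(\tau+\Delta)$-safe. With high probability, its gain is at least that of every packing from $\mathcal V$ that has load at most $1$ and covers at most $2t$ representatives.

The subroutine uses color coding \citep{AYZ}. Color $R$ at random with a set $U$ of $2t$ colors. Make an item from each merge of $\mathcal V$ whose load is at most $1$ and whose representatives have distinct colors. Its tag is its set of colors. For each $m\le2t$ and $T\subseteq U$, run Theorem~\ref{thm:select} on $m$ copies of this list of items. Every selection with tag $T$ is a packing of gain $|T|-m$. A fixed set of at most $2t$ representatives gets distinct colors with probability at least $e^{-2t}$. So it suffices to repeat $e^{2t}|I|^{O(1)}$ times and return the packing of largest gain that meets the safety requirement, allowing the empty packing.

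The main algorithm maintains a \emph{pool} $P\subseteq R$, initially empty. Each round makes three calls to the subroutine. The first starts from $x^0=0$ and $\tau=\lambda$. Each later call starts from the total load chosen so far in the round, with $\tau$ increased by $\Delta$.
\begin{enumerate}
\item Find a packing $\mathcal M_1$ of pair merges inside $R\setminus P$.
\item Find a packing $\mathcal M_2$ of pair merges inside $R\setminus P$ that avoid the sets of $\mathcal M_1$. Let $Q$ be the set of representatives covered by $\mathcal M_1\cup\mathcal M_2$.
\item Find a packing $\mathcal M_3$ of merges $(S,f)$ with $S\cap Q=\emptyset$ and $|S\setminus P|\le2$.
\end{enumerate}
Their union is a packing with load at most $\lambda+3\Delta$. If its gain is at least $t$, we return it. Otherwise we add $Q$ to $P$ and start a new round. We abort if $|P|>12t$ or if more than $2t$ rounds fail.

Assume that all calls meet their guarantee, and consider one round. In each set $S$ of $\mathcal M^*$, pair up the elements of $S\setminus P$, leaving at most one unpaired. Each pair inherits the facility of its merge. Let $g$ be the total number of pairs, and let $y=|Q\cap W|$. These pairs have total load at most $1$, and at most $y$ of them meet $Q$. Writing $m_j=|\mathcal M_j|$ for $j=1,2$, we get
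\[
m_1\ge g,\qquad m_2\ge g-y .
\]
Next, split each set of $\mathcal M^*$ into its pairs and the remainder, and delete the elements of $Q$. Splitting loses at most $g$ units of gain, and deleting loses at most $y$. The resulting packing is available to the third call. Thus the total gain of the round is at least $m_1+m_2+t-g-y$.

If the round fails, then $m_1+m_2<g+y$. Since $m_1\ge g$, this gives $m_2<y$, and hence $g\le m_2+y<2y$. Therefore $y\ge1$ and
\[
|Q|=2(m_1+m_2)<6y=6|Q\cap W| .
\]
As $Q$ is disjoint from $P$, we always have $|P|\le6|P\cap W|\le12t$, and at most $|W|\le2t$ rounds fail. So the algorithm does not abort. Each family $\mathcal V$ has size $2^{O(t)}n^{O(1)}$, and $t\le h$, which gives the running time.
\end{proof}

\subsection{Many extra centers}
For each pair merge $e=(S_e,f_e)$ of load at most $1$, introduce a variable $z_e\ge0$. Consider the constraints
\begin{equation}\label{eq:lp}
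\sum_ez_e\ge\frac t2,\qquad\sum_ez_e\,v(e)\le1,\qquad\sum_{e:\,a\in S_e}z_e\,d(a,f_e)^p\le A_a\quad\text{for all }a\in R.
\end{equation}

\begin{lemma}\label{lem:many}
If $t>h$ and \eqref{eq:lp} is feasible, then in polynomial time we can find, with high probability, at most $k$ centers of value at most $(1+2\eps)(\lambda+\Delta)^{1/p}+4L+1$.
\end{lemma}

\begin{proof}
Say that $e=(\{a,b\},f)$ \emph{moves} $a$ if $d(a,f)\ge\eps\,d(b,f)$. Every pair merge moves at least one of its two representatives. If $e$ moves $a$, then by \eqref{eq:filter},
\[
LA_a^{1/p}<d(a,b)\le(2/\eps)\,d(a,f),
\]
so $d(a,f)^p>48A_a$. The last constraint in \eqref{eq:lp} now gives
\[
\sum_{e\text{ moves }a}z_e\le\frac1{48}\qquad\text{for all }a\in R.
\]

Sample each $e$ independently with probability $12z_e\le1/4$. A sampled merge is \emph{free} if no other sampled merge moves either of its representatives. Given that $e$ is sampled, it is free with probability at least $1-2\cdot12/48=1/2$. So the expected number of free merges is at least $3t$.

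Apply Lemma~\ref{lem:discard} with $Y_e=v(e)$ if $e$ is sampled, and $Y_e=0$ otherwise. Let $\mathcal M$ consist of the free merges that are not discarded. Its load is at most $\lambda+\Delta$, and $\E|\mathcal M|\ge3t-h/4\ge2t$. Distinct free merges move disjoint sets of representatives, so $|\mathcal M|\le n$. Hence $|\mathcal M|\ge t$ with probability at least $1/n$, and polynomially many trials produce such a family.

Now give each representative its nearest facility, counting centers with multiplicity. If $e\in\mathcal M$ moves both of its representatives, replace their two centers by $f_e$. If $e=(\{a,b\},f)\in\mathcal M$ moves only $a$, remove the center of $a$. In this case no sampled merge moves $b$, so $b$ keeps its center. The final set $C$ then satisfies
\[
d(a,C)\le d(a,f)+d(f,b)+d(b,F)\le d(a,f)+2d(b,f)\le(1+2\eps)d(a,f).
\]
Each merge saves one center, so $|C|\le k$. Lemma~\ref{lem:cost} bounds the value of $C$.
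\end{proof}

\subsection{Putting everything together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the ellipsoid method to find a vector $A$ satisfying \eqref{eq:budget} for which either $t\le h$ or \eqref{eq:lp} is feasible. Let $A^*_u=d(u,C^*)^p$. Since $\OPT\le1-1/\lambda$, all vectors in the cube $\mathcal Q=A^*+[0,\xi]^X$ satisfy \eqref{eq:budget}, for some $\xi\ge2^{-|I|^{O(1)}}$. Start with a ball of radius $2^{|I|^{O(1)}}$ containing $\mathcal Q$.

Let $A$ be the current center. If it violates \eqref{eq:budget}, we cut with the violated inequality. Otherwise we compute $R$, $\pi$ and $t$, and stop if $t\le h$ or \eqref{eq:lp} is feasible.

In the remaining case, keep $R$ and $\pi$ fixed, and view $A$ as the right-hand side of \eqref{eq:lp}. The system is feasible for every right-hand side $A'\ge A^*$. Indeed, take $\lfloor|S|/2\rfloor\ge(|S|-1)/2$ disjoint pairs from each merge $(S,f)$ of $\mathcal M^*$, give them the facility $f$, and set their variables to $1$. So Farkas' lemma yields a hyperplane separating $A$ from $\mathcal Q$, and we cut with it. No cut removes a point of $\mathcal Q$, so the method stops after polynomially many steps.

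If $t\le0$, we use the empty packing. If $0<t\le h$, we use Lemma~\ref{lem:few}. If $t>h$, we use Lemma~\ref{lem:many}. In every case we get at most $k$ centers of value at most
\[
(1+2\eps)(\lambda+3\Delta)^{1/p}+4L+1=(1+o(1))\lambda^{1/p}+O(\lambda^{1/(2p)}).
\]
Only Lemma~\ref{lem:few} takes superpolynomial time. If we use the empty packing in its place, we open at most $k+h\le k+\ell/c$ centers. This proves the second statement.
\end{proof}

\section{Socially fair facility location}\label{sec:fl}
\begin{proof}[Proof of Theorem~\ref{thm:fl} for facility location]
Let $C^*$ be an optimal solution. Delete all facilities with an opening cost above $1$ for some group; none of them is in $C^*$. Find $0\le x_{uf}\le y_f$ such that $\sum_fx_{uf}=1$ for all $u$, $\sum_fy_f\,o(f)\le1$, and the numbers $A_u=\sum_fx_{uf}d(u,f)^p$ satisfy \eqref{eq:budget}. This linear system is feasible because of $C^*$. Construct $R$ and $\pi$ as in Section~\ref{sec:reps}, now with $L=4$.

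The first stage is the rounding of \citet{AMS}, which builds on \citet{STA}. For $a\in R$, let $F_a=\{f:d(a,f)\le2A_a^{1/p}\}$. These sets are disjoint by \eqref{eq:filter}, and each has $y$-mass at least $1/2$ by Markov's inequality. Independently choose $f_a\in F_a$ with probability proportional to $y_f$. Then $\sum_a\E\,o(f_a)\le2$.

Apply Lemma~\ref{lem:discard} to the vectors $o(f_a)$. With probability at least $1/2$, the discarded set $J\subseteq R$ has size at most $h$, and $x^0=\sum_{a\notin J}o(f_a)$ is $(\lambda+\Delta)$-safe. Repeat until this happens, and open $f_a$ for all $a\notin J$.

To serve $J$, we use Theorem~\ref{thm:select} with $U=T=J$ and $|J|$ identical lists. Each list contains an item with zero load and empty tag. For each merge $(S,f)$ with $S\subseteq J$, it also contains an item with tag $S$ and load $v(S,f)+o(f)$, provided this load is at most $1$. By \eqref{eq:optload}, the merges $(S_f\cap J,f)$, padded with empty items, form a light selection. Indeed, $\cost(w_i,C^*)\le1$, so
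\[
\cost(w_i,C^*)+\sum_{f\in C^*}o_i(f)\le\cost(w_i,C^*)^{1/p}+\sum_{f\in C^*}o_i(f)\le1 .
\]
We open the facilities of the selection returned by Theorem~\ref{thm:select}. Since $|J|\le h$, the running time is within \eqref{eq:time}.

Let $C$ be the set of open facilities, let $O_i=\sum_{f\in C}o_i(f)$, and let $V_i$ be the sum of $v_i(S,f)$ over the selected merges. Then $O_i+V_i\le\lambda+2\Delta$. Consider a point $u$ with $a=\pi(u)$. If $a\notin J$, then $d(u,C)\le6A_u^{1/p}$ by \eqref{eq:filter}. If $a$ lies in a selected merge $(S,f)$, then $d(u,C)\le8A_u^{1/p}+(d(a,f)-d(u,a))_+$. By Minkowski's inequality,
\[
\cost(w_i,C)^{1/p}+O_i\le8+V_i^{1/p}+O_i\le9+V_i+O_i\le\lambda+2\Delta+9 .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:hard}
In this section, $\lambda\ge2$ is an integer that will be chosen later.

\subsection{Label Cover with few vertices}
A Label Cover instance is a bipartite graph with a set of labels for each vertex. Each edge $ab$, with $a$ on the left, has a map $\psi_{ab}$ from the labels of $a$ to those of $b$. A labeling satisfies the edge if $\psi_{ab}$ maps the label of $a$ to the label of $b$. The \emph{value} is the largest fraction of edges satisfied by a labeling. We use the following weaker form of a theorem of \citet[Theorems~1.8 and~4.2 in the arXiv version]{GLRSW}.

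\begin{theorem}[\citealp{GLRSW}]\label{thm:pcp}
For all sufficiently large $\kappa$ and all $N\ge2^\kappa$, 3SAT on $N$ clauses has a PCP verifier over an alphabet of size at most $2^{N/\sqrt\kappa}$. It uses $O(\log\kappa)$ random bits, makes $O(1)$ nonadaptive queries, and runs in time $\mathrm{poly}(2^{N/\sqrt\kappa},N)$. It has perfect completeness and soundness $1/2$.
\end{theorem}

By adding dummy queries, we may assume that the verifier always reads the same number of distinct positions. Put its random strings on the left, labeled by accepting tuples of answers, and put the proof positions on the right. This Label Cover instance has value $1$ if the formula is satisfiable, and $1-\Omega(1)$ otherwise. In the latter case, its $j$-fold parallel repetition has value $2^{-\Omega(j)}$, regardless of the alphabet size \citep{Rao}.

Taking $j=O(\log\lambda)$, we get a left-regular instance whose value is $1$ if the formula is satisfiable, and at most $(4\lambda)^{-4}$ otherwise. It has $K=\kappa^{O(\log\lambda)}$ left vertices, $\kappa^{O(\log\lambda)}$ edges, and $2^{O(N\log\lambda/\sqrt\kappa)}$ labels per vertex. We may assume that every left vertex has a label and that some left vertex has at least two, since otherwise satisfiability is easy to decide.

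\subsection{The groups}
For each left vertex $a$, let $X_a$ be the set of pairs $(a,\sigma)$, where $\sigma$ is a label of $a$. Let $X=\bigcup_aX_a$. We define groups $G_1,\dots,G_\ell\subseteq X$. First take $\lfloor\ell/(2K)\rfloor$ copies of each $X_a$. The remaining groups, at least $\ell/2$ of them, are sampled independently as follows.
\begin{enumerate}
\item Let $b$ be the right endpoint of a uniformly random edge.
\item For each label $\omega$ of $b$, independently choose a uniformly random neighbor $g(\omega)$ of $b$.
\item Let $G=\{(a,\sigma): a\text{ is a neighbor of }b\text{ and }g(\psi_{ab}(\sigma))=a\}$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
Let $\rho=(1200\lambda)^{-\lambda}$, and suppose $\ell\ge4K(\ln|X|+3)/\rho$.
\begin{enumerate}
\item If the value is $1$, then some set $Z$, with one point from each $X_a$, meets every group exactly once.
\item If the value is at most $(4\lambda)^{-4}$, then with probability at least $0.9$, every $Z\subseteq X$ of size $K$ satisfies $\sum_i|Z\cap G_i|^r\ge\rho\ell\lambda^r$ for all $r\ge1$. In particular, $\max_i|Z\cap G_i|\ge\lambda$.
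\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $Z$ be given by a labeling that satisfies all edges. If $b$ has label $\omega$, then a group sampled at $b$ contains only the point of $Z$ in $X_{g(\omega)}$.

For the second part, fix $Z$ and write $Z_a=Z\cap X_a$. Suppose first that at least $K/2$ points lie in sets $Z_a$ of size greater than $\lambda$. The copies of the sets $X_a$ alone then contribute at least $\frac{\ell}{4K}\cdot\frac K2\cdot\lambda^{r-1}\ge\rho\ell\lambda^r$. Otherwise we delete these points, so that $|Z|\ge K/2$ and $|Z_a|\le\lambda$ for all $a$. We claim that a sampled group $G$ satisfies
\begin{equation}\label{eq:hit}
\Pr[\,|Z\cap G|\ge\lambda\,]\ge4\rho .
\end{equation}

Condition on $b$. Let $Y_\omega$ count the points $(a,\sigma)\in Z$ with $a=g(\omega)$ and $\psi_{ab}(\sigma)=\omega$. The variables $Y_\omega\in\{0,\dots,\lambda\}$ are independent, and their sum is $|Z\cap G|$. Put
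\[
M_b=\sum_\omega\E Y_\omega,\qquad\nu_b=\max_\omega\Pr[Y_\omega>0].
\]
Then $M_b\le\lambda$ is the average of $|Z_a|$ over the neighbors of $b$. By left-regularity, $\E_bM_b\ge1/2$, so $M_b\ge1/4$ with probability at least $1/(4\lambda)$.

Now label each $a$ by a random element of $Z_a$ (arbitrarily if $Z_a$ is empty), and each $b$ by a label attaining $\nu_b$. In expectation, this satisfies at least an $\E_b\nu_b/\lambda$ fraction of the edges. Hence $\E_b\nu_b\le\lambda(4\lambda)^{-4}$, and $\nu_b>1/(32\lambda^2)$ with probability at most $1/(8\lambda)$. So with probability at least $1/(8\lambda)$, we have both $M_b\ge1/4$ and $\nu_b\le1/(32\lambda^2)$.

Fix such a $b$. Since $M_b=\sum_{j=1}^\lambda\sum_\omega\Pr[Y_\omega\ge j]$ and $\sum_j1/(8j^2)<1/4$, there is $j\le\lambda$ with
\[
\sum_\omega\Pr[Y_\omega\ge j]\ge\frac1{8j^2}.
\]
Let $m=\lceil\lambda/j\rceil\le\min\{\lambda,2\lambda/j\}$. Each term of this sum is at most $\nu_b\le1/(16j^2m)$. So we can greedily form $m$ disjoint sets of labels, each contributing at least $1/(16j^2m)$ to the sum. Each set contains a label with $Y_\omega\ge j$ with probability at least $1/(32j^2m)$, independently of the others. Therefore $|Z\cap G|\ge jm\ge\lambda$ with probability at least
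\[
(32j^2m)^{-m}\ge(32\lambda)^{-\lambda}j^{-4\lambda/j}\ge(32e^{4/e}\lambda)^{-\lambda}\ge(140\lambda)^{-\lambda}.
\]
Since $8\lambda\le4^\lambda$, the unconditional probability is at least $(560\lambda)^{-\lambda}\ge4\rho$. This proves \eqref{eq:hit}.

In expectation, at least $2\rho\ell$ sampled groups meet $Z$ in $\lambda$ or more points. By the Chernoff bound, fewer than $\rho\ell$ do so with probability at most $e^{-\rho\ell/4}\le e^{-3}|X|^{-K}$. A union bound over $Z$ completes the proof.
\end{proof}

\subsection{The reduction}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\chi(u)\in\{0,1\}^\ell$ indicate the groups containing $u$. We build the following instances.
\begin{itemize}
\item \emph{Clustering.} Use the uniform metric on $X$, with $F=X$, $w_i(u)=\chi_i(u)$ and $k=|X|-K$. If $Z$ is the set of points that are not centers, then $\cost(w_i,X\setminus Z)=|Z\cap G_i|$.
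\item \emph{Selection.} Use the list $\{\chi(u):u\in X_a\}$ for each $a$.
\item \emph{Facility location.} We follow the reduction of \citet{AMS}. Let $F=X$, $o(u)=\chi(u)$, and let all weights be $1$. For $\xi=(\ell|X|)^{-2}$, distinct points are at distance $\xi$ within a set $X_a$, and at distance $1/\xi$ otherwise. If a solution misses some $X_a$, every group pays more than $\lambda$. If it meets all of them, the connection term of every group is at most $1/\ell$.
\end{itemize}
Lemma~\ref{lem:gap} gives gaps $\lambda^{1/p}$, $\lambda$ and $\lambda/(1+1/\ell)$, respectively.

It remains to choose the parameters for a formula with $N$ clauses, where $N$ is large. Let $\ell$ be the smallest integer $\ell\ge N$ with $\ell\ge Nc(\ell)^{1-\eps/4}$, and write $c=c(\ell)$. Since $c(\ell)\le\ell$, we have $\ell\le\lceil N^{4/\eps}\rceil$. By minimality and monotonicity,
\[
\ell/c\le2Nc^{-\eps/4}.
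\]
Let $\kappa=\lceil(\ln\ln c)^4\rceil$, so that $N\ge2^\kappa$. Let $\lambda\ge2$ be any integer with
\begin{equation}\label{eq:lambda}
(1200\lambda)^\lambda\le c^{1-\eps/2}.
\end{equation}
Then $\lambda\le\ln c$, so $K=c^{o(1)}$ and $\ln|X|=O(N/\ln\ln c)$. For large $c_0$, this gives
\[
4K(\ln|X|+3)/\rho\le Nc^{1-\eps/4}\le\ell,
\]
as Lemma~\ref{lem:gap} requires. Constructing the instance and running a $2^{\ell/c}|I|^D$-time algorithm takes time
\[
2^{2Nc^{-\eps/4}+O(DN/\ln\ln c)}\,N^{O(D/\eps)}.
\]
This is $O(2^{\delta_0N})$ if $c_0$ is large enough in terms of $\eps$ and $D$. So randomized ETH rules out every approximation factor below the gap. The largest $\lambda$ satisfying \eqref{eq:lambda} is $(1-\eps/2\pm o(1))\Lambda(c)$, which proves the theorem.
\end{proof}

\section{The \texorpdfstring{$(p,q)$}{(p,q)} objectives}\label{sec:pq}
\begin{proof}[Proof of Theorem~\ref{thm:pq}]
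We may assume $q<\infty$. For clustering, let $r=q/p$ and $z_i(C)=\cost(w_i,C)$, so the objective is $\|z(C)\|_r^{1/p}$. For facility location, let $r=q$ and $z_i(C)=\cost(w_i,C)^{1/p}+\sum_{f\in C}o_i(f)$, so the objective is $\|z(C)\|_r$.

\emph{Upper bounds.} If $r\le\ln c$, we use the polynomial-time algorithms of \citet{CMV} and \citet{AMS}. Their factors are $O((q/\ln(1+r))^{1/p})$ and $O(r/\ln(1+r))$, respectively. These suffice because $p^{1/p}=O(1)$.

Suppose $r>\ln c$, and let $z^*$ be the vector $z$ of an optimal solution. If $z^*=0$, the algorithm for $q=\infty$ finds an optimal solution. Otherwise, guess $\zeta$ with $\zeta/2\le\ell^{-1/r}\|z^*\|_r\le\zeta$. Let $b_i\ge0$ be the smallest integer with $z_i^*\le\zeta e^{2(b_i+1)}$. If $b_i\ge1$, then $(z_i^*/\zeta)^r\ge c^{2b_i}\ge b_ic^2$. Hence $\sum_ib_i\le\ell/c^2$, and the number of candidates for $b$ is at most
\[
\bigl(e(1+c^2)\bigr)^{\ell/c^2}\le2^{\ell/(2c)} .
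\]
For each candidate, rescale the weights and opening costs of group $i$ so that $z_i$ is divided by $\zeta e^{2(b_i+1)}$. Then run the algorithm for $q=\infty$ with parameter $2c$. We return the best solution found.

For the correct $b$, the rescaled optimum is at most $1$. The output $C$ therefore satisfies
\[
z_i(C)\le\alpha\zeta e^{2(b_i+1)}\le\alpha e^2\max\{\zeta,z_i^*\},
\]
where $\alpha=O(1)^p\Lambda(c)$ for clustering and $\alpha=O(\Lambda(c))$ for facility location. It follows that $\|z(C)\|_r\le3e^2\alpha\|z^*\|_r$. Since $\Lambda(c)=\Theta(\Gamma(r,c))$ in this case, the upper bounds follow.

\emph{Lower bounds.} Use the reduction of Section~\ref{sec:hard} with $\eps=1/2$. Let $\mu=\min\{r,\ln c\}$, and take the largest integer $\lambda\ge2$ with $(1200\lambda)^\lambda\le e^{\mu/2}$. If there is none, then $\Gamma(r,c)=O(1)$ and there is nothing to prove. Otherwise \eqref{eq:lambda} holds, $\lambda=\Omega(\Gamma(r,c))$, and $\rho^{1/r}\ge e^{-1/2}$.

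By Lemma~\ref{lem:gap}, a satisfiable formula gives a solution with $\|z\|_r\le2\ell^{1/r}$. For an unsatisfiable formula, with probability at least $0.9$, every solution has $\|z\|_r\ge e^{-1/2}\lambda\ell^{1/r}$. The gap in $\|z\|_r$ is $\Omega(\Gamma(r,c))$, which proves both lower bounds.
\end{proof}

\end{document}
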